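# Cycling and memory in a filter method with a steering-based margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The filter SQP method of Gould, Loh and Robinson sizes the margin of each filter entry by the decrease in constraint violation that a steering step predicts. We ask whether such a filter still prevents cycling, and show that it does not. For every choice of the method's parameters there is a polynomial problem in one variable on which, with unit Hessian approximations and from an open set of feasible starting points, the iterates approach a cycle of period three. Two points of the cycle are strictly feasible and nonstationary.

We then determine how much history the margin must retain. Let it use the lowest violation target issued within a window of past iterations. If the start of the window tends to infinity, however slowly, then nonstationary limit points occur on some smooth problem. Suppose instead that the start stays fixed, which costs one stored scalar, and that the iterates, steps and Hessian approximations obey suitable bounds. Then every infeasible limit point is stationary for the violation. If, in addition, the Mangasarian–Fromovitz condition holds at the feasible limit points, and the penalty parameter is bounded or the filter envelope is slanted, then either all limit points are KKT points or all are infeasible stationary points.

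## 1 Introduction

We study a filter method for the problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad c(x)\ge 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. Write $g$ for the gradient of $f$ and $J$ for the Jacobian of $c$. The constraint violation is $v(x):=\|[c(x)]^-\|_1$, where $[y]^-:=\max(-y,0)$.

A point $x$ is a *KKT point* if $g(x)=J(x)^Ty$ and $\min(c(x),y)=0$ for some $y$. It is an *infeasible stationary point* if $v(x)>0$ and no $s$ gives $\|[c(x)+J(x)s]^-\|_1<v(x)$. A feasible $x$ satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) if $c(x)+J(x)d>0$ for some $d$. We call a point *regular* if it is feasible and satisfies the MFCQ, or if it is infeasible but not an infeasible stationary point.

A filter [6, 7, 13] stores pairs $(v_i,f_i)$ and requires later iterates to improve on each pair, by a margin, in one of its two components. The classical margin asks for $v\le\beta v_i$ with a fixed $\beta<1$, which may be out of reach. Gould, Loh and Robinson [9] ask only for a fraction of the decrease predicted by a steering subproblem [2]. They also replace the restoration phase by a *penalty mode*, which descends on $f+\sigma v$ until the filter is satisfied again. Their theory yields one limit point that is a KKT point or is not regular. Local convergence of a nonmonotone variant is studied in [10].

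This design raises a question that does not arise for the classical margin. Near an infeasible stationary point the steering margin shrinks to zero, so the filter need not exclude a return to that point. Meanwhile, the filter mode may raise the penalty function and the penalty mode may raise the objective. *Can the two modes undo each other's work forever, and if so, what must the margin remember to stop them?*

We make three contributions.

First, we show that they can. On a polynomial problem, the method of [9] has an attracting cycle through strictly feasible nonstationary points (Theorem 5.1).

Second, we characterize the memory needed. Let the margin at iteration $k$ use the lowest target issued in iterations $w(k),\dots,k$. Under the assumptions of Section 3, with the MFCQ at feasible limit points and with either a slanted envelope or a bounded penalty parameter, stationarity of all limit points is guaranteed if and only if $w$ is bounded (Corollary 5.3). The positive half, Theorem 4.1, covers infeasible problems and, with the slanted envelope, unbounded penalty parameters.

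Third, we strengthen the theory for the original margin. If the iterates and Hessian approximations are bounded as in [9], the accelerator radius is at most a multiple of the predictor length, and all limit points are regular, then all of them are KKT points (Theorem 4.2).

The closest positive results for filters are those of Gonzaga, Karas and Vanti [8] and of Karas, Oening and Ribeiro [12]. They prove stationarity of all accumulation points for methods with a restoration step in every iteration, on runs in which restoration never fails. We borrow from [8] the idea of using the filter to limit increases in $f$. Our argument must also work when the violation does not tend to zero, and across penalty episodes that ignore the filter. For penalty methods, results on all limit points that cover infeasible problems are known [1], but they rest on a monotone merit function. The slanted envelope is due to Chin and Fletcher [5]. A decreasing record of infeasibility also appears in trust funnels [11], where it bounds every iterate; here it only sizes margins. Chamberlain [4] showed that SQP methods can cycle when penalty weights are allowed to fall. In our two main examples the weight is constant. We know of no earlier example of cycling for the method of [9].

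Section 2 states the method, and Section 3 shows that it is well posed. Section 4 contains the convergence theory and Section 5 the examples. Section 6 concludes.

## 2 A filter sequential quadratic programming method with memory

The steps and line search are those of [9]; only the filter is generalized. The parameters are $\eta_\sigma,\eta_v,\eta_\phi,\beta,\gamma,\gamma_v,\gamma_f,\gamma_\phi,\xi\in(0,1)$ with $\eta_\sigma<\eta_v$, together with $\sigma_0,\sigma_{\rm inc}>0$ and $0<\delta_{\min}\le\delta_{\max}$. A subscript $k$ denotes evaluation at $x_k$, and $\|\cdot\|$ is the Euclidean norm.

Let $\phi(x;\sigma):=f(x)+\sigma v(x)$. For a positive-definite matrix $B_k$, define

$$\begin{aligned}
\Delta\ell^f_k(s)&:=-g_k^Ts, &\Delta\ell^\phi_k(s;\sigma)&:=\Delta\ell^f_k(s)+\sigma\Delta\ell^v_k(s),\\
\Delta\ell^v_k(s)&:=v_k-\|[c_k+J_ks]^-\|_1, &\Delta q^\phi_k(s;\sigma)&:=\Delta\ell^\phi_k(s;\sigma)-\tfrac12s^TB_ks .
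\end{aligned}$$

All four functions are concave in $s$ and vanish at $s=0$.

### 2.1 The trial steps

The *steering step* $s^s_k$ maximizes $\Delta\ell^v_k$ over $\|s\|_\infty\le\delta_k$, where $\delta_k\in[\delta_{\min},\delta_{\max}]$. We denote the maximum by $\chi_k\in[0,v_k]$. If $\chi_k=0<v_k$, the method stops at an infeasible stationary point.

The *predictor step* $s^p_k$ maximizes $\Delta q^\phi_k(\cdot\,;\sigma_k)$. The maximization is subject to $c_k+J_ks\ge0$ if $\chi_k=v_k$, and is unconstrained otherwise. In both cases $s_k^s$ is admissible. If $v_k=0$ and $s^p_k=0$, the method stops at a KKT point.

The *search direction* is $s_k:=(1-\tau_k)s^s_k+\tau_ks^p_k$, with the largest $\tau_k\in[0,1]$ such that

$$\Delta\ell^v_k(s_k)\ge\eta_v\chi_k. \tag{2.1}$$

In particular, $s_k=s^p_k$ whenever $\chi_k=v_k$.

For a symmetric matrix $H_k$, a *correction* $d_k$ approximately minimizes

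$$g_k^T(s^p_k+d)+\tfrac12(s^p_k+d)^TH_k(s^p_k+d)$$

subject to $\|d\|\le\delta^a_k$ and $[J_kd]_i=0$ whenever $[c_k+J_ks^p_k]_i=0$. We require only that $d_k$ satisfy these constraints and be no worse than $d=0$. The *accelerator step* $s^a_k$ may be either $d_k$ or $s^p_k+d_k$. All results hold for both choices.

### 2.2 Updating the weighting parameter

The line search uses a weight $\hat\sigma_k$ satisfying

$$\Delta\ell^\phi_k(s_k;\hat\sigma_k)\ge\hat\sigma_k\eta_\sigma\chi_k. \tag{2.2}$$

It equals $\sigma_k$ if that value satisfies (2.2). Otherwise it is the least value at or above $\sigma_k+\sigma_{\rm inc}$ that does. We then set $\sigma_{k+1}:=\hat\sigma_k$ if

$$\Delta q^\phi_k(s_k;\hat\sigma_k)\ge\eta_\phi\Delta q^\phi_k(s^p_k;\hat\sigma_k), \tag{2.3}$$

and $\sigma_{k+1}:=\hat\sigma_k+\sigma_{\rm inc}$ otherwise. Hence $\sigma_k$ is eventually constant or tends to infinity.

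From now on, omitted arguments are $s_k$ and $\hat\sigma_k$.

### 2.3 The filter

An iteration with step length $\alpha_k\in(0,1]$ issues the *target*

$$t_k:=v_k-\alpha_k\eta_v\chi_k\in[(1-\eta_v)v_k,\,v_k].$$

Fix $\theta\ge0$ and a nondecreasing function $w:\mathbb N\to\mathbb N$ with $w(k)\le k$. Define the *threshold*

$$\bar v_i:=\max\Big\{\beta v_i,\ \min_{w(i)\le j\le i}t_j\Big\}. \tag{2.4}$$

**Definition 2.1.** A point $x$ is *acceptable to $i$* if

$$v(x)\le\bar v_i\quad\text{or}\quad f(x)\le f_i-\max\big\{\gamma\min\{t_i,\beta v_i\},\ \theta v(x)\big\}. \tag{2.5}$$

The filter of [9] has $w(k)=k$ and $\theta=0$. A positive $\theta$ slants the envelope.

The choice $w\equiv0$ requires only a running minimum of the targets. Its threshold is never stricter than the classical $\beta v_i$. It coincides with the threshold of [9] for as long as every step meets its own target, since $v_{k+1}\le t_k$ implies $t_{k+1}\le t_k$.

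### 2.4 The algorithm

Define

$$\rho^f_k:=\min\Big\{\Delta\ell^f_k,\ \max_{0\le\alpha\le1}\big[\Delta\ell^f_k(\alpha s_k)-\tfrac12\alpha^2s_k^TH_ks_k\big]\Big\},$$

and define $\rho^\phi_k$ in the same way from $\Delta\ell^\phi_k$. The filter consists of certain earlier iterations, called *entries*. A pair $(\alpha,s)$ with trial point $x=x_k+\alpha s$ is

- a **v-pair** if $\Delta\ell^f_k<\gamma_v\Delta\ell^v_k$ and $x$ is acceptable to all entries and to $k$, with $t_k$ formed from $\alpha$;
- an **o-pair** if $\Delta\ell^f_k\ge\gamma_v\Delta\ell^v_k$, $x$ is acceptable to all entries, and $f(x)\le f_k-\gamma_f\alpha\rho^f_k$;
- a **p-pair** if $\phi(x;\hat\sigma_k)\le\phi(x_k;\hat\sigma_k)-\gamma_\phi\alpha\rho^\phi_k$;
- a **b-pair** if it is a p-pair and $v(x)<v_k$.

**Algorithm 1.** Start in filter mode with no entries. At iteration $k$, compute the steps and weights above. Try $\alpha=1,\xi,\xi^2,\dots$, and take as $x_{k+1}$ the first trial point that passes one of the following tests.

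1. *Filter mode.* For each $\alpha$, test $s^a_k$ and then $s_k$ for a v-pair or an o-pair, and then test $s_k$ for a b-pair. After a v-pair or a b-pair, $k$ becomes an entry. After a b-pair, switch to penalty mode.
2. *Penalty mode.* For each $\alpha$, test $s^a_k$ and then $s_k$ for a p-pair. Switch to filter mode if $x_{k+1}$ is acceptable to all entries.

An iteration is named after the test it passes. Let $\mathcal E$ be the set of v- and b-iterations, and let $\mathcal M$ be the set of iterations that begin in filter mode. For $k\in\mathcal M$, let $k^+$ be the next element of $\mathcal M$, if there is one.

## 3 Well-posedness

We first record the structure of a run. Part (i) follows [9, Section 3].

**Lemma 3.1.**

(i) *Every iteration is well defined, and every entry $i$ has $\bar v_i\ge\beta v_i>0$.*

(ii) *If $k\in\mathcal M$, then $x_k$ is acceptable to every entry $i<k$.*

(iii) *If a run is infinite and $\mathcal E$ is finite, then all late iterations are o-iterations or all are p-iterations.*

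*Proof.* At an infeasible nonterminal iterate, $\chi_k>0$. The weight $\hat\sigma_k$ exists by (2.1) and $\eta_\sigma<\eta_v$. By (2.1), (2.2) and Taylor's theorem, $(\alpha,s_k)$ is a b-pair for small $\alpha$.

At a feasible nonterminal iterate, $s_k=s_k^p\ne0$ and $\Delta\ell^f_k\ge\frac12s_k^TB_ks_k>0=\Delta\ell^v_k$. Thus (2.2) holds and $k$ cannot become an entry. Since $v(x_k+\alpha s_k)=O(\alpha^2)$ and all thresholds of entries are positive, $(\alpha,s_k)$ is both an o-pair and a p-pair for small $\alpha$. This proves (i).

Part (ii) holds because each way of reaching $\mathcal M$ tests acceptability. Part (iii) holds because penalty mode is entered only through a b-iteration. □

In the rest of this section and in Section 4, the run is infinite and the following assumptions hold, unless stated otherwise.

**Assumption 3.1.** The sequences $\{x_k\}$ and $\{H_k\}$ are bounded, and $\lambda_{\min}I\preceq B_k\preceq\lambda_{\max}I$ for constants $0<\lambda_{\min}\le\lambda_{\max}$.

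**Assumption 3.2.** There is a constant $K$ such that $\delta^a_k\le K\|s^p_k\|$.

**Assumption 3.3.** The sequence $\{s^p_k\}$ is bounded.

Assumption 3.1 is made in [9]. Assumption 3.2 restricts a radius that [9] leaves free. Assumption 3.3 is automatic when $\{\sigma_k\}$ is bounded (Lemma 4.5). It can also be enforced by adding the constraint $\|s\|_\infty\le\Delta$, with $\Delta\ge\delta_{\max}$, to the predictor problem. The proofs below are unaffected by this constraint, since they compare $s^p_k$ only with vectors in the steering box.

The symbols $\kappa$ and $C$ denote positive constants that do not depend on $k$ and may change from one use to the next.

All trial points lie in a bounded set. Taylor's theorem and concavity of $\Delta\ell_k^v$ therefore give a constant $L$ such that, for $s\in\{s_k,s_k^a\}$ and $\alpha\in[0,1]$,

$$\begin{aligned}f(x_k+\alpha s)&\le f_k-\alpha\Delta\ell^f_k(s)+L\alpha^2\|s\|^2,\\ v(x_k+\alpha s)&\le v_k-\alpha\Delta\ell^v_k(s)+L\alpha^2\|s\|^2.\end{aligned} \tag{3.1}$$

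Let $(D,\rho)$ be either $(\Delta\ell^f_k,\rho^f_k)$ or $(\Delta\ell^\phi_k,\rho^\phi_k)$. By concavity, the maximum in the definition of $\rho$ is at least $\max_{0\le\alpha\le1}(\alpha D-C\alpha^2)$. Hence

$$\kappa\min\{D,D^2\}\le\rho\le D\quad\text{whenever } D\ge0. \tag{3.2}$$

Finally, put $f_{\rm low}:=\inf_kf_k$ and, as in [1], define the shifted penalty values

$$\psi_k:=v_k+(f_k-f_{\rm low})/\sigma_k .$$

**Lemma 3.2.**

(i) *Every iteration has $\alpha_k\ge\kappa\chi_k$, and hence $v_k-t_k\ge\kappa\chi_k^2$.*

(ii) *Every o-iteration has $f_k-f_{k+1}\ge\kappa\chi_k^3$.*

(iii) *Every b- or p-iteration has $\psi_k-\psi_{k+1}\ge\kappa\chi_k^3$.*

(iv) *Every b-iteration with $\Delta\ell^f_k\ge\gamma_v\Delta\ell^v_k$ has $\alpha_kL\|s_k\|^2>(1-\gamma_f)\Delta\ell^f_k$.*

*Proof.* By (2.1), (2.2) and (3.1), $(\alpha,s_k)$ is a b-pair provided that

$$L\alpha\|s_k\|^2<\eta_v\chi_k\quad\text{and}\quad(1+\hat\sigma_k)L\alpha\|s_k\|^2\le(1-\gamma_\phi)\hat\sigma_k\eta_\sigma\chi_k .$$

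Since $\hat\sigma_k\ge\sigma_0$, both conditions hold for $0<\alpha\le\kappa\chi_k$. Backtracking and the boundedness of $\chi_k$ give (i).

In an o-iteration, $\Delta\ell^f_k\ge\gamma_v\eta_v\chi_k$, so (3.2) gives $\rho^f_k\ge\kappa\chi_k^2$. This proves (ii).

Similarly, (2.2) gives $\rho^\phi_k\ge\kappa\hat\sigma_k\chi_k^2$. Dividing the p-pair inequality by $\hat\sigma_k$ and using $\sigma_k\le\hat\sigma_k\le\sigma_{k+1}$ proves (iii).

If (iv) failed, then (3.1) would give $f_{k+1}\le f_k-\gamma_f\alpha_k\rho^f_k\le f_k$. We also have $v_{k+1}<v_k$, so $x_{k+1}$ would inherit acceptability from $x_k$. Then $(\alpha_k,s_k)$ would be an o-pair, and o-pairs are tested first. □

## 4 Global convergence

We state the two convergence theorems first. Their proofs are completed in Section 4.3.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold, let $w$ be bounded, and suppose that Algorithm 1 does not terminate.*

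(i) *Every infeasible limit point is an infeasible stationary point.*

(ii) *If $\{\sigma_k\}$ is bounded, then every feasible limit point that satisfies the MFCQ is a KKT point.*

(iii) *Suppose that the MFCQ holds at every feasible limit point, and that $\theta>0$ or $\{\sigma_k\}$ is bounded. Then either all limit points are infeasible stationary points, or all are KKT points. In the second case $\sigma_k$ is eventually constant, $\{f_k\}$ converges, and $x_{k+1}-x_k\to0$.*

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold, with any $w$ and $\theta$. If Algorithm 1 does not terminate and all its limit points are regular, then the second case of Theorem 4.1(iii) holds.*

In that case the set of limit points is connected. The whole sequence therefore converges if one limit point is an isolated KKT point.

Both theorems rest on a single property of the margin. For a fixed index $k_0$, define the *record*

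$$r_k:=\min_{k_0\le j\le k}t_j,\qquad r_*:=\lim_{k\to\infty}r_k\ge0 .$$

Then $v_k\ge t_k\ge r_k\ge r_*$ for all $k\ge k_0$. The property is that, for some $k_0$,

$$v_i-\bar v_i\ge\kappa\,(v_i-r_i)\quad\text{for all large } i\in\mathcal E. \tag{H}$$

If $w$ is bounded, take $k_0=\max w$. For large $i$ we then have $v_i-\bar v_i=\min\{(1-\beta)v_i,\,v_i-r_i\}$, so (H) holds with $\kappa=1-\beta$.

We begin with the usual packing argument for filters [7].

**Lemma 4.3.** *If $\mathcal E$ is infinite, then $v_i-\bar v_i\to0$ and $\chi_i\to0$ along $\mathcal E$. If (H) also holds, then $v_i\to r_*$ along $\mathcal E$.*

*Proof.* Suppose that $v_i-\bar v_i\ge\epsilon>0$ along an infinite subset of $\mathcal E$, on which we may assume that $(v_i,f_i)$ converges. For two late members $i<k$,

$$v_k>v_i-\epsilon\ge\bar v_i\quad\text{and}\quad f_k>f_i-\gamma\min\{1-\eta_v,\beta\}\epsilon .$$

Since $v_i\ge\epsilon$, both alternatives in (2.5) fail, which contradicts Lemma 3.1(ii).

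The second claim follows from

$$v_i-\bar v_i\ge(1-\beta)(v_i-t_i) \tag{4.1}$$

and Lemma 3.2(i). The third follows directly from (H). □

Let $\chi(x)$ be the optimal steering value at $x$ for the radius $\delta_{\min}$. This function is continuous and satisfies $\chi(x_k)\le\chi_k$. By concavity, it vanishes exactly at feasible points and at infeasible stationary points.

The next two lemmas use only Assumption 3.1. They adapt arguments from [2] and [9, Section 4.2].

**Lemma 4.4.** *Let $\bar x$ be feasible and satisfy the MFCQ. There are a constant $Y>0$ and a neighborhood $U$ of $\bar x$, containing no infeasible stationary point, such that $x_k\in U$ implies*

$$\chi_k=v_k,\qquad s_k=s^p_k,\qquad \Delta\ell^f_k\ge\tfrac12s_k^TB_ks_k-Yv_k. \tag{4.2}$$

*If $\bar x$ is not a KKT point, then $U$ may be chosen so that also $\Delta\ell^f_k\ge\epsilon$ for some $\epsilon>0$.*

*Proof.* Choose $d$ with $\|d\|_\infty\le\delta_{\min}$, a number $\omega>0$, and a bounded neighborhood $U$ on which every component of $c(x)+J(x)d$ is at least $\omega$. Every component of $c(x)$ is at least $-v(x)$. Hence the vector

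$$\hat d:=\frac{v(x)}{v(x)+\omega}\,d$$

satisfies $c(x)+J(x)\hat d\ge0$, and its norm is $O(v(x))$. This gives $\chi(x)=v(x)$ on $U$ and the first two claims in (4.2). Comparing $s^p_k$ with $\hat d$ gives the third.

If $\bar x$ is not a KKT point, Farkas' lemma provides a descent direction for $f$ in the linearized feasible cone. Adding a small multiple of $d$ and shortening the result gives a vector $d'$ with

$$\|d'\|_\infty\le\delta_{\min},\qquad c(\bar x)+J(\bar x)d'>0,\qquad -g(\bar x)^Td'-\tfrac12\lambda_{\max}\|d'\|^2>0 .$$

These inequalities persist near $\bar x$. Comparing $s^p_k$ with $d'$ proves the last claim. □

**Lemma 4.5.** *If all limit points are regular, then $\{\sigma_k\}$ is bounded. If $\{\sigma_k\}$ is bounded, then so is $\{s^p_k\}$.*

*Proof.* Comparison of $s^p_k$ with $s^s_k$ gives

$$\sigma_k\chi_k-C\le\Delta q^\phi_k(s^p_k;\sigma_k)\le\|g_k\|\|s^p_k\|-\tfrac12\lambda_{\min}\|s^p_k\|^2+\sigma_k\Delta\ell^v_k(s^p_k). \tag{4.3}$$

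The second claim follows because $\Delta\ell^v_k(s^p_k)\le v_k$.

For the first claim, suppose that $\sigma_k\to\infty$. Take a subsequence of iterations that increase the weight and converge to a regular point. We show that its late members satisfy

$$s_k=s^p_k\quad\text{and}\quad\Delta q^\phi_k(s_k;\sigma_k)\ge\sigma_k\eta_\sigma\chi_k. \tag{4.4}$$

If the limit is feasible, this follows from (4.2), which gives $\Delta q^\phi_k(s_k;\sigma_k)\ge(\sigma_k-Y)v_k$. If it is infeasible, then $\chi_k$ is bounded away from zero, and (4.3) gives

$$\Delta\ell^v_k(s^p_k)\ge\chi_k-C/\sigma_k\ge\eta_v\chi_k .$$

Thus $s_k=s^p_k$, and the left inequality in (4.3) completes (4.4).

But (4.4) implies both (2.2) and (2.3) with $\hat\sigma_k=\sigma_k$. The weight is therefore not increased, which is a contradiction. □

### 4.1 Convergence analysis with a bounded weighting parameter

Here $\sigma_k=\hat\sigma_k=\bar\sigma$ for all large $k$, and we write $\phi_k:=\phi(x_k;\bar\sigma)$. The first lemma shows that each rise in the objective is paid for by the margin of the entry that causes it.

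**Lemma 4.6.** *Suppose that (H) holds and $\mathcal E$ is infinite, and let $F_k:=f_k+\bar\sigma r_k$. There is a constant $C_0>0$ such that, for all large $k\in\mathcal M$,*

$$F_{k^+}-F_k\le\begin{cases}C_0(v_k-\bar v_k)&\text{if }k\in\mathcal E,\\0&\text{otherwise.}\end{cases}$$

*Proof.* For an o-iteration, neither $f_k$ nor $r_k$ increases.

For a b-iteration, $\phi_{k^+}\le\phi_k$ and $v_{k^+}\ge r_{k^+}$. Hence

$$F_{k^+}\le\phi_{k^+}\le\phi_k=F_k+\bar\sigma(v_k-r_k),$$

and (H) gives the claim.

Now let $k$ be a late v-iteration, so that (2.3) holds. If $\chi_k<v_k$, then $s=0$ is admissible in the predictor problem, and strong concavity gives $\Delta q^\phi_k(s^p_k)\ge\frac12\lambda_{\min}\|s^p_k\|^2$. If $\chi_k=v_k$, then $s_k=s^p_k$, and (2.3) forces $\Delta q^\phi_k(s^p_k)\ge0$. In both cases, (2.3) yields

$$\Delta q^\phi_k(s)\ge0\quad\text{and}\quad\|s\|^2\le C\,\Delta\ell^\phi_k(s_k)\qquad\text{for } s\in\{s_k,s^p_k\}. \tag{4.5}$$

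By concavity, these two vectors also satisfy

$$\Delta\ell^v_k(s)\le\max\{1,\|s\|_\infty/\delta_{\min}\}\,\chi_k\le C\chi_k .$$

In a v-iteration, $\Delta\ell^\phi_k(s_k)\le(\gamma_v+\bar\sigma)\Delta\ell^v_k(s_k)$. Therefore (4.5) gives

$$\|s\|^2\le C\chi_k\quad\text{and}\quad g_k^Ts\le\bar\sigma\Delta\ell^v_k(s)\le C\chi_k\qquad\text{for } s\in\{s_k,s^p_k\}.$$

The correction satisfies $\|d_k\|\le K\|s^p_k\|$. Since it is no worse than $d=0$, it also satisfies $g_k^Td_k\le C\|s^p_k\|^2$. Thus, whichever trial step is accepted, (3.1) gives

$$f_{k+1}-f_k\le C\alpha_k\chi_k\le C(v_k-t_k)\le C(v_k-r_k).$$

The claim follows from (H) and $r_{k+1}\le r_k$. □

The margins need not be summable, so these bounds cannot simply be added up. Instead, we trace each rise backwards through the filter.

**Lemma 4.7.** *Suppose that (H) holds.*

(i) *If $\mathcal M$ is infinite, then $f_k$ converges along $\mathcal M$ to some value $f_*$.*

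(ii) *Along the b- and p-iterations, $\phi_k-\phi_{k+1}\to0$. If $\mathcal E$ is infinite, then also $\phi_k\to f_*+\bar\sigma r_*$ along these iterations.*

*Proof.* If $\mathcal E$ is finite, the claims follow from Lemma 3.1(iii) and monotonicity. Suppose that it is infinite.

Fix a large $p\in\mathcal M$, and let $W_p:=\sup\{v_i:i\in\mathcal E,\ i\ge p\}$. We prove by induction that

$$F_q\le F_p+C_0\max\{W_p-v_q,0\}\quad\text{for all } q\in\mathcal M\text{ with } q\ge p. \tag{4.6}$$

This is clear if $F_q\le F_p$. Otherwise, let $l$ be the last index of $\mathcal M$ in $[p,q)$ with $F_l<F_q$. Then $F_{l^+}\ge F_q>F_l$, so $l$ is an entry by Lemma 4.6.

Since $r_q\le r_l$, we have $f_q>f_l$. The point $x_q$ is acceptable to $l$, so it must satisfy $v_q\le\bar v_l$. Lemma 4.6, the induction hypothesis for $l$, and $v_l\le W_p$ now give

$$F_q\le F_{l^+}\le F_l+C_0(v_l-v_q)\le F_p+C_0(W_p-v_l)+C_0(v_l-v_q).$$

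This proves (4.6).

Because $v_q\ge r_*$, it follows that

$$\limsup_{q\in\mathcal M}F_q\le F_p+C_0(W_p-r_*).$$

Lemma 4.3 gives $W_p\to r_*$. Hence the upper and lower limits of $F_k$ along $\mathcal M$ agree. Since $r_k$ converges, (i) follows.

Finally, if $i$ is a late b-iteration and $i\le k\le i^+$, then

$$f_{i^+}+\bar\sigma r_*\le\phi_{i^+}\le\phi_k\le\phi_i .$$

Both ends tend to $f_*+\bar\sigma r_*$, which proves (ii). □

**Lemma 4.8.** *If (H) holds, then $\chi_k\to0$, and every feasible limit point that satisfies the MFCQ is a KKT point.*

*Proof.* Lemma 4.3 gives $\chi_k\to0$ along the v-iterations. Lemmas 3.2 and 4.7 give it along the others.

Suppose that a feasible limit point $\bar x$ satisfies the MFCQ but is not a KKT point. By Lemma 4.4 there is a ball $U$ about $\bar x$, of radius $R$, such that

$$\Delta\ell^f_k\ge\epsilon\ge\gamma_vv_k\ge\gamma_v\Delta\ell_k^v\quad\text{whenever } x_k\in U .$$

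No such iteration is a v-iteration. By (3.2), both $\rho^f_k$ and $\rho^\phi_k$ are at least $\kappa$ there.

A p-iteration in $U$ has $\alpha_k\ge\kappa$ by (3.1), and a b-iteration in $U$ has $\alpha_k\ge\kappa$ by Lemma 3.2(iv). Each of them lowers $\phi$ by a fixed amount, so Lemma 4.7(ii) allows only finitely many. All late iterations in $U$ are therefore o-iterations, and they satisfy

$$f_k-f_{k+1}\ge\kappa\alpha_k,\qquad\|x_{k+1}-x_k\|\le C\alpha_k. \tag{4.7}$$

Take a late iterate within $R/2$ of $\bar x$. By (4.7) and Lemma 4.7(i), the path that starts there has length less than $R/2$, up to and including any step that leaves $U$. Hence it never leaves $U$.

It follows that $\mathcal E$ is finite and $v_k=\chi_k\to0$. The finitely many thresholds are positive, so (3.1) provides $\bar\alpha\in(0,1]$ such that $(\alpha,s_k)$ is an o-pair for all $\alpha\le\bar\alpha$ and all large $k$. Thus $\alpha_k\ge\xi\bar\alpha$. Then (4.7) gives $f_k\to-\infty$, which is a contradiction. □

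### 4.2 Convergence analysis with an unbounded weighting parameter

**Lemma 4.9.** *If (H) holds and $\sigma_k\to\infty$, then $\chi_k\to0$. If, in addition, $\mathcal E$ is infinite and $\theta>0$, then $v_k\to r_*$.*

*Proof.* If $\mathcal E$ is finite, Lemmas 3.1(iii) and 3.2 give $\sum_k\chi_k^3<\infty$. Suppose that it is infinite. Lemma 4.3 then covers the entries.

If $i$ is a late b-iteration and $i\le k\le i^+$, then

$$r_*\le v_k\le\psi_k\le\psi_i=v_i+O(1/\sigma_i),$$

and the right side tends to $r_*$. Hence $v_k\to r_*$ along the p-iterations, and Lemma 3.2(iii) gives $\chi_k\to0$ along them.

It remains to treat the o-iterations. Fix $\epsilon>0$, and let $\mathcal K$ be the set of o-iterations with $v_k\ge r_*+\epsilon$. Choose $i_0$ so that all entries $i\ge i_0$ have $v_i<r_*+\epsilon$, and let $f_\circ$ be the infimum of $f_i$ over these entries.

For $k\in\mathcal K$ and any entry $i\in[i_0,k)$, the first alternative in (2.5) fails. Therefore

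$$f_k\le f_\circ-\theta\epsilon+o(1)\quad\text{as }k\to\infty\text{ in }\mathcal K .$$

Only o-iterations occur between $k$ and the next entry $j$, so

$$f_\circ\le f_j\le f_{k+1}\le f_k-\kappa\chi_k^3 .$$

Together, these inequalities give $\theta\epsilon+\kappa\chi_k^3\le o(1)$ along $\mathcal K$. Thus $\chi_k\to0$ along $\mathcal K$, and $\mathcal K$ is finite if $\theta>0$.

Every other late o-iteration has $\kappa\chi_k^2\le v_k-t_k\le v_k-r_*<\epsilon$. Since $\epsilon$ is arbitrary, both claims follow. □

### 4.3 Proofs of the convergence theorems

*Proof of Theorem 4.1.* We use the boundedness of $w$ only through (H). Parts (i) and (ii) follow from Lemmas 4.8 and 4.9 and the continuity of $\chi$.

In (iii), part (i) gives the first case unless some limit point is feasible. Suppose that one is, so that $r_*=0$. Penalty mode cannot last forever, because an iterate close enough to that point would satisfy the finitely many positive thresholds. Hence $\mathcal M$ is infinite.

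We cannot have both $\sigma_k\to\infty$ and $\mathcal E$ infinite. In that event $\theta>0$ by hypothesis, so Lemma 4.9 would give $v_k\to0$. All limit points would then be regular, contrary to Lemma 4.5. Therefore either $\{\sigma_k\}$ is bounded or all late iterations are o-iterations. By Lemma 4.7 or by monotonicity, the decrease of $f$ in o-iterations and that of $\phi$ in b- and p-iterations both tend to zero.

We claim that

$$x_{k+1}-x_k\to0\quad\text{along every subsequence on which } v_k\to0. \tag{4.8}$$

It suffices to consider a convergent subsequence. On it, (4.2) eventually holds, and

$$\|x_{k+1}-x_k\|\le(1+K)\alpha_k\|s_k\|.$$

If $\|s_k\|$ is bounded away from zero along a further subsequence, then by (4.2) so is $\Delta\ell^f_k$. These iterations are eventually not v-iterations, and they have $\rho^f_k,\rho^\phi_k\ge\kappa$. Since the achieved decreases tend to zero, $\alpha_k\to0$ along them. This proves (4.8).

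The feasible limit points form a compact set. By Lemma 4.4 and part (i), this set has a neighborhood containing no infeasible limit point. Hence there is $\nu>0$ such that every limit point has $v=0$ or $v>\nu$.

If both kinds occurred, then infinitely many $k$ would satisfy $v_k\le\nu<v_{k+1}$. Along them $v_k\to0$, which contradicts (4.8). Thus $v_k\to0$ and $x_{k+1}-x_k\to0$. Lemma 4.5 bounds $\sigma_k$, and part (ii) shows that all limit points are KKT points. Lemma 4.7, together with $v_k\to0=r_*$, shows that $\{f_k\}$ converges. □

*Proof of Theorem 4.2.* Lemma 4.5 bounds $\sigma_k$ and gives Assumption 3.3. We verify (H), which is vacuous unless $\mathcal E$ is infinite.

By Lemma 4.3 and regularity, every limit point of $\{x_i\}_{i\in\mathcal E}$ is feasible and satisfies the MFCQ. By compactness, (4.2) holds for all late entries with a single constant $Y$. Put $A:=4(Y+1)/\lambda_{\min}$.

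If $\|s_i\|^2\le Av_i$, then (3.1), together with $\Delta\ell^v_i=v_i$ and $\Delta\ell^\phi_i\ge\bar\sigma\eta_\sigma v_i$, shows that $(\alpha,s_i)$ is a b-pair for all $\alpha\le\kappa$.

If $\|s_i\|^2>Av_i$, then (4.2) gives $\Delta\ell^f_i\ge\frac14\lambda_{\min}\|s_i\|^2+v_i$. In this case $i$ is a b-iteration to which Lemma 3.2(iv) applies.

In both cases $\alpha_i\ge\kappa$, so (4.1) gives $v_i-\bar v_i\ge\kappa v_i\ge\kappa(v_i-r_i)$. This is (H), and the proof of Theorem 4.1 applies. Part (i) of that theorem and regularity exclude infeasible limit points, and part (iii) finishes the proof. □

## 5 Cycling

In this section the parameters and $\theta$ are arbitrary, $n=1$, and $B_k=H_k=1$. The conclusions hold for every admissible choice of $\delta_k$, $s^s_k$ and $d_k$. Each run satisfies Assumptions 3.1 and 3.3, and $\delta_k^a$ may be chosen to satisfy Assumption 3.2. As in the worst-case examples of [3], we prescribe the iterates and fit the problem to them.

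### 5.1 A window of bounded length

**Theorem 5.1.** *Suppose that $w(k)\ge k-M$ for some integer $M\ge0$. There are polynomials $f,c_1,c_2$ and an open interval of strictly feasible starting points from which Algorithm 1 takes unit steps, keeps $\sigma_k=\sigma_0$, and converges quadratically to a cycle of period $M+3$.*

*Two points of the cycle are strictly feasible and have $f'\ne0$. The others are infeasible stationary points. No point of the cycle is stationary for $\phi(\cdot\,;\sigma)$ for any $\sigma>0$.*

The case $M=0$ is the method of [9].

*Proof.* Put $N:=M+2$ and $V:=N(N+1)/\sigma_0$. The cycle will be $0,1,\dots,N$. Write $j'$ for the successor of $j$, with $N'=0$.

By Hermite interpolation, choose polynomials with the following values and expansions as $e\to0$.

| node $j$ | $f(j)$ | $c_1(j+e)$ | $c_2(j+e)$ |
|---|---|---|---|
| $0,\dots,M$ | $-j$ | $e+O(e^4)$ | $-V+O(e^4)$ |
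| $M+1$ | $N^2+1$ | $1+O(e^4)$ | $1+O(e^4)$ |
| $N$ | $N^2$ | $1+O(e^4)$ | $1+O(e^4)$ |

At every node, also require $f'(j)=j-j'$, $f''(j)=1$ and $f'''(j)=2$. These data give

$$f(j)-f(j')=(j'-j)^2\quad(j\ne M),\qquad\phi(M;\sigma_0)-\phi(M+1;\sigma_0)=1. \tag{5.1}$$

They also give the stated properties of the nodes. In particular, at a node $j\le M$ the right derivative of $\phi$ is $-1$ for every $\sigma$.

*The steps.* Let $x_k=j+e_k$ with $e_k\ne0$ small, and suppose that $e_k<0$ if $j\le M$.

If $j>M$, then $v_k=\chi_k=0$ and $s_k=s^p_k=-f'(x_k)$.

If $j\le M$, then, uniformly for bounded $s$,

$$v_k=V+|e_k|+O(e_k^4),\qquad\Delta\ell^v_k(s)=|e_k|-[e_k+s]^-+O(|e_k|^3).$$

Thus $\chi_k=|e_k|+O(|e_k|^3)$ lies strictly between $0$ and $v_k$. Near $s=1$, the first linearized constraint is strictly satisfied and the second is violated. The concave predictor objective is therefore maximized at

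$$s^p_k=-f'(x_k)+\sigma_0c_2'(x_k)=1+O(|e_k|).$$

This step has $\Delta\ell^v_k(s^p_k)=|e_k|+O(|e_k|^3)\ge\eta_v\chi_k$, so again $s_k=s^p_k$.

In both cases, $\Delta\ell^f_k$ and $\Delta\ell^\phi_k$ equal $(j'-j)^2+O(|e_k|)$. The quantities $\Delta q^\phi_k$, $\rho^f_k$ and $\rho^\phi_k$ equal half of this, up to $O(|e_k|)$. Hence the weight is unchanged and there are no v-pairs.

Since $s^p_k$ is within $O(|e_k|^3)$ of the minimizer of the accelerator model, $d_k=O(|e_k|^3)$. The trial step $d_k$ gives too little decrease to be accepted at $\alpha=1$. Each of the trial steps $s_k$ and $s_k+d_k$ leads to $j'+e_{k+1}$ with

$$e_{k+1}=-e_k^2+O(|e_k|^3),\qquad\text{so that}\qquad-2e_k^2\le e_{k+1}<0. \tag{5.2}$$

*Acceptance.* Start at $N+e_0$ with $e_0>0$ small. We show by induction that every unit step is accepted, that the entries are exactly the iterations near $M$, and that only the iterations near $M+1$ are in penalty mode.

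The window of an entry $i$ lies within $[i-M,i]$. It therefore contains only iterations $l$ near the nodes $0,\dots,M$. For these,

$$t_l=V+(1-\eta_v)|e_l|+O(|e_l|^3)\ge V+\tfrac12(1-\eta_v)|e_l| .$$

Since $|e_k|$ decreases, any trial point in (5.2) with $k\ge i$ has violation at most

$$V+4e_k^2\le V+\tfrac12(1-\eta_v)|e_i|\le\bar v_i .$$

Thus the filter rejects none of these points.

Near a node $j<M$ or $j=N$, (5.1) and $\gamma_f<1$ make the unit step an o-pair. Near $M$, the unit step raises $f$, so it is not an o-pair. It reaches a feasible point, and by (5.1) it is a b-pair. Near $M+1$, it is a p-pair that ends at a feasible point, so filter mode resumes. This completes the induction, and (5.2) gives the rate. □

At every node, the Hessian of the Lagrangian equals $1$ for all multipliers. The matrices used in this example are therefore asymptotically exact.

### 5.2 A window whose start tends to infinity

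We need a simple device. Let $z_1,z_2,\dots$ be distinct interior points of an interval $I$, none of which is an accumulation point of the others, and let $\zeta_l>0$. If the numbers $\epsilon_l>0$ decrease fast enough, there is a $C^\infty$ function $b$ supported in $I$ such that

$$b(x)=\epsilon_l\big((x-z_l)/\zeta_l-1\big)\quad\text{near each } z_l. \tag{5.3}$$

To construct it, multiply these affine functions by cutoffs with disjoint supports. Take $\epsilon_l$ so small that the $l$th product has $C^l$ norm at most $2^{-l}$, and sum the products. At $z_l$, the constraint $b\ge0$ has violation $\epsilon_l$, and its linearization reads $s\ge\zeta_l$.

**Theorem 5.2.** *Suppose that $w$ is unbounded. There are $C^\infty$ functions $f,c_1,c_2$ and a starting point from which Algorithm 1 keeps $\sigma_k=\sigma_0$ and has exactly two feasible limit points. Both are strictly feasible and have $f'\ne0$.*

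*Proof.* Let $V:=16/\sigma_0$, and choose smooth functions with the following restrictions. The last column is the map that the iterates will follow.

| interval | $f$ | $c_0$ | $c_2$ | $x-f'(x)$ |
|---|---|---|---|---|
| $I_1=[-1,\frac32]$ | $-x^2/2$ | $0$ | $-V$ | $2x$ |
| $I_2=[\frac74,\frac94]$ | $15-x$ | $1$ | $1$ | $x+1$ |
| $I_3=[\frac{11}4,\frac{13}4]$ | $3x+2$ | $1$ | $1$ | $x-3$ |

*The orbit.* Since $w(k)\to\infty$, we can choose integers $4\le N_1<N_2<\cdots$ such that

$$w(K_l+N_l)\ge K_l,\qquad\text{where } K_1:=0\text{ and } K_{l+1}:=K_l+N_l+3. \tag{5.4}$$

Define

$$e_l:=\sum_{j\ge1}\prod_{i=1}^j2^{-N_{l+i}-1}.$$

Then $2e_l=2^{-N_{l+1}}(1+e_{l+1})$ and $2^{-N_{l+1}-1}<e_l<2^{-N_{l+1}}$. In particular, $e_l$ decreases strictly to zero and is less than $1/32$.

Let $\{x_k\}$ be the orbit of $x\mapsto x-f'(x)$ from $2^{-N_1}(1+e_1)$. Its $l$th round begins at iteration $K_l$ and consists of

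$$2^{-N_l}(1+e_l),\ \dots,\ \tfrac12(1+e_l),\ 1+e_l,\ 2+2e_l,\ 3+2e_l .$$

The orbit points in $I_1$ are distinct. They accumulate only at $0$ and at the points $2^{-j}$, none of which is on the orbit.

Apply (5.3) on $I_1$ to these points, indexed by their iteration numbers, with $\zeta_k:=\min\{\delta_{\min},x_k/2\}$. Require also that $\epsilon_k\le x_k^2$ and that each $\epsilon_k$ be at most $1-\eta_v$ times its predecessor. Set $c_1:=c_0+b$.

*The run.* At $x_k\in I_1$, we have $v_k=V+\epsilon_k$ and $\chi_k=\epsilon_k$. The step $s=x_k$ maximizes both $\Delta\ell^v_k(s)$ and $x_ks-\frac12s^2$. Hence $s_k=s^p_k=-f'(x_k)$, and the same holds on $I_2\cup I_3$.

Everywhere on the orbit, $d_k=0$, (2.2) and (2.3) hold with $\sigma_0$, and $\Delta\ell^f_k\ge\gamma_v\Delta\ell^v_k$. Also $\rho^f_k$ and $\rho^\phi_k$ are positive, so a zero accelerator step is rejected.

The unit steps have the following effects.

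- Within $I_1$, $f$ falls by $\frac32x_k^2\ge\Delta\ell^f_k$.
- From $I_1$ to $I_2$, $v$ falls to zero and $f$ rises by at most $14$. Thus $\phi$ falls by at least $2+\sigma_0\epsilon_k\ge\Delta\ell^\phi_k$.
- From $I_2$ to $I_3$, $\phi$ falls by $10-4x_k\ge1=\Delta\ell^\phi_k$.
- From $I_3$ to $I_1$, $f$ falls by at least $11>9=\Delta\ell^f_k$.

These are o-, b-, p- and o-iterations, respectively, provided that the filter rejects no orbit point. The entries are then the indices $i=K_l+N_l$. By (5.4), the window of such an entry contains only iterations in $I_1$. Hence

$$\bar v_i\ge V+(1-\eta_v)\epsilon_i\ge v_k\quad\text{for all } k>i .$$

By induction, the algorithm follows the orbit. Its feasible limit points are $2$ and $3$. □

Theorems 4.1 and 5.2 together answer the question posed in the introduction.

**Corollary 5.3.** *Fix the parameters, $\theta$ and $w$. Consider all infinite runs, on all problems (1.1), that satisfy Assumptions 3.1–3.3 and the MFCQ at every feasible limit point. If $\theta=0$, consider only runs with bounded $\{\sigma_k\}$. Every limit point of every such run is a KKT point or an infeasible stationary point if and only if $w$ is bounded.*

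### 5.3 The role of the constraint qualification

Two further examples, valid for every $w$ and $\theta$, show that the MFCQ cannot be omitted from parts (ii) and (iii) of Theorem 4.1.

**Example 5.4.** Minimize $x$ subject to $x^3\ge0$, starting from $x_0\in(0,3)$. Then $s_k=-x_k/3$ and $d_k=0$. Every iteration is a unit o-iteration, and $\sigma_k=\sigma_0$. The limit $0$ is feasible but is not a KKT point.

A bounded weight therefore does not by itself yield a KKT limit point. In particular, Theorem 4.1(ii) of [9], as stated in the preprint, needs a constraint qualification.

**Example 5.5.** Let $h:=\delta_{\min}$. On $[3h/4,5h/4]$, set $f=(x+h)^2/4$ and $c=1$. On $[-h/4,h/4]$, set $f=0$ and $c=b$, where $b$ is given by (5.3) with $z_l=2^{-l}h/8$, $\zeta_l=h$ and $\epsilon_{l+1}\le\beta\epsilon_l$. Extend both functions smoothly, and start at $z_1$.

At $z_l$, we have $s_k=h$, $d_k=0$ and $\Delta\ell^f_k=0$. The unit step reaches a feasible point and is a v-pair. From $z_l+h$, the unit step leads to $z_{l+1}$ and lowers $f$ by exactly $\Delta\ell^f_k$. It is an o-pair because $\epsilon_{l+1}\le\beta\epsilon_i$ for all $i\le l$.

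The limit points are $0$, where the MFCQ fails, and $h$, which is strictly feasible with $f'(h)\ne0$. Here $\sigma_k\to\infty$, since (2.3) fails at $z_l$ whenever $\sigma_k\epsilon_l<h^2/2$. Thus, with an unbounded weight, one degenerate limit point can sustain a nonstationary limit point elsewhere.

## 6 Conclusions

A margin based on the current steering step can lose the property for which filters were introduced: the filter and penalty modes can alternate forever through nonstationary points. No moving window of past targets repairs this. The running minimum of all targets does, under the hypotheses of Theorem 4.1. It costs one scalar and is never more demanding than the classical margin. By Theorem 4.2, and under Assumptions 3.1 and 3.2, the original margin can produce nonstationary limit points only on runs that also approach an infeasible stationary point or a feasible point where the MFCQ fails.

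The cycle in Theorem 5.1 is stable under changes of the starting point, but we do not claim stability under perturbations of the problem data. We also leave open whether Theorem 4.1(iii) holds when $\theta=0$ and the weight is unbounded.
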